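\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Av}{\overline{\mathbb{E}}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Sm}{\mathbb{S}}
\newcommand{\Tm}{\mathbb{T}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\dis}{\mathrm{dis}}

\begin{document}
\title{A Short Proof of the PAC-Bayesian Domain Adaptation Bound for Multi-view Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of the Multi-view Domain Adaptation Bound}
\institute{}
\maketitle

\begin{abstract}
This paper gives a short proof of the PAC-Bayesian bound for multi-view domain adaptation of Hennequin, Benabdeslem and Elghazel. Earlier proofs of this bound and of its single-view version estimate the source risk and the domain disagreement separately, by inequalities of Catoni's type. First, we collect all the sampling error in one weighted sum of independent centered indicators. Then, one exponential moment and one change of measure give a bound that is tighter than the original for every value of its parameters. Finally, we show that the general disagreement theorem used in the original proof is false as stated, and we correct it. Our proof does not need that theorem.
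\end{abstract}

\section{Introduction}

A classifier is often trained on one distribution, the source, and used on another, the target, for which no labels are available. If each example is also described by several sets of features, called views, the learner must weight both the views and the voters within each view. Hennequin, Benabdeslem and Elghazel \cite{HBE} study this setting by combining the domain adaptation theory of Germain et al.\ \cite{GER13,GER15} with the two-level posteriors of Goyal et al.\ \cite{GOY17}.

Their main result, the domain adaptation bound of their title, is \cite[Theorem~9]{HBE}. It controls the target Gibbs risk by the empirical source risk, an empirical disagreement between the domains, a complexity term and a term that depends on the target labels. Their argument starts from a general theorem on the disagreement, specializes it to Catoni's form, and joins the result to a second PAC-Bayesian theorem, taken from \cite{GOY17}, on the source risk.

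\subsubsection{Contribution.}
We prove this bound, with its constants, without estimating either the source risk or the domain disagreement. First, we write the target risk as an exact sum with a single sampling error. Second, we bound that error by the inequalities of Hoeffding, Jensen and Markov (Theorem~\ref{thm:general}). The bound of \cite{HBE} then follows by comparing coefficients (Theorem~\ref{thm:main}). The same lines cover the forms in expectation and in probability, and allow samples of different sizes. Finally, the intermediate result \cite[Theorem~8]{HBE} cannot be proved as stated: we give a counterexample and a corrected version.

\section{Related Works}

This section fixes the notation and recalls the earlier arguments. None of the theorems recalled here is used in our proofs.

\subsection{Notation and Assumptions}

Let $\mathcal X=\mathcal X^1\times\dots\times\mathcal X^V$ with $V\ge1$, and let $\mathcal Y=\{-1,+1\}$. The source $Q$ and the target $P$ are distributions on $\mathcal X\times\mathcal Y$. The samples $\Sm\sim Q^m$ and $\Tm\sim P_{\mathcal X}^n$ are independent, and we identify each with its empirical distribution.

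View $v$ has a set $\mathcal H_v$ of voters $h:\mathcal X^v\to\mathcal Y$. A voter carries the index of its view, and $h(x)$ means $h(x^v)$. Priors $\mathcal P_v$ on $\mathcal H_v$ and a hyper-prior $\pi$ on the views are fixed in advance. A \emph{learning rule} maps $(\Sm,\Tm)$ to posteriors $\mathcal Q_v$ and a hyper-posterior $\rho$. We also write $\rho$ for this whole output, and set
\[
K(\rho)=\E_{v\sim\rho}\KL(\mathcal Q_v\|\mathcal P_v)+\KL(\rho\|\pi).
\]
All maps are assumed measurable.

The Gibbs classifier $G_\rho$ draws $v\sim\rho$ and then $h\sim\mathcal Q_v$. Its probability of error under a distribution $D$ is $\Risk_D(G_\rho)$. Let $\nu_\rho$ be the law of a pair $w=(h,h')$ of independent such draws, and let $\nu_\pi$ be the corresponding law for the priors. The joint error and the disagreement of a pair are
\[
e_D(w)=\E_D\,\I[h(x)\ne y,\ h'(x)\ne y],\qquad d_D(w)=\E_D\,\I[h(x)\ne h'(x)].
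\]
Their means under $\nu_\rho$ are $e_D(\rho)$ and $d_D(\rho)$. The disagreement needs no labels, so $d_\Tm$ is defined. As in \cite{HBE}, we put
\[
\dis_\rho(D,D')=|d_{D'}(\rho)-d_D(\rho)|,\qquad \lambda_\rho=|e_P(\rho)-e_Q(\rho)|,
\]
and, for $c,\alpha>0$,
\[
c'=\frac{c}{1-e^{-c}},\qquad \alpha'=\frac{2\alpha}{1-e^{-2\alpha}}.
\]

The statements of \cite{HBE} contain both an expectation over $\Sm$ and a confidence level. To cover each way of reading them, we let $\Av$ be any one fixed operator among the following three: $\E_\Sm$, which is the one printed there; the full expectation $\E_{\Sm,\Tm}$; and the identity, which gives the usual bounds in probability.

\subsection{Simple PAC-Bayesian Bounds}

PAC-Bayesian bounds \cite{MCA99,CAT07} transfer an exponential moment from the prior to the posterior by the change of measure of Donsker and Varadhan. In the most elementary version, the moment is bounded by Hoeffding's lemma \cite{HOE63}; see \cite[Theorem~2.1]{ALQ24}. This is the argument we use. Catoni's bound \cite{CAT07} uses a finer estimate, which produces the factor $c'$.

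We take two ideas from Lacasse et al.\ \cite{LAC06}. One is to treat a pair of voters as a single hypothesis, which doubles the divergence. The other is the decomposition
\begin{equation}\label{eq:lac}
\Risk_D(G_\rho)=e_D(\rho)+\tfrac12 d_D(\rho).
\end{equation}
To prove it, average the identity $\frac12(a+b)=ab+\frac12\I[a\ne b]$, where $a,b\in\{0,1\}$ indicate the errors of $h$ and $h'$.

\subsection{PAC-Bayesian Bounds for Domain Adaptation}

For one view, Germain et al.\ obtained the following result.

\begin{theorem}[Germain et al.\ \cite{GER15b,GER15,GER20}]\label{thm:ger}
Let $V=1$, $n=m$, $c,\alpha>0$ and $\delta\in(0,1]$. With probability at least $1-\delta$, every posterior satisfies
\[
\Risk_P(G_\rho)\le c'\Risk_\Sm(G_\rho)+\frac{\alpha'}2\dis_\rho(\Sm,\Tm)
+\Big(\frac{c'}c+\frac{\alpha'}\alpha\Big)\frac{K(\rho)+\ln\frac3\delta}{m}
+\lambda_\rho+\frac{\alpha'-1}2 .
\]
\end{theorem}

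The shortest earlier proof that we know is that of \cite{GER20}. It relies on Catoni's theorem, extended to $[0,1]$-valued losses by a lemma of Maurer \cite{MAU04}. That theorem is applied to the source risk and, after a shift and a rescaling, to each sign of $d_P-d_Q$. A union bound joins the three estimates.

Two other works are close to our method. In \cite{GER12}, a single loss on pairs of voters combines the source error with a signed difference of disagreements, and gives a bound of Seeger's type for linear classifiers. In \cite{GER16}, the quantities estimated are $e_Q$ and $d_P$, as here, but by two bounds of Catoni's type and a union bound. Both works concern adaptation inequalities other than Theorem~\ref{thm:ger}. What we add is the observation that one Hoeffding estimate of $e_Q+\frac12d_P$ implies the whole two-parameter family of bounds.

\subsection{PAC-Bayesian Bounds for Multi-view Learning}

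The two-level posterior, the complexity $K(\rho)$, the multi-view form of \eqref{eq:lac} and the formulation in expectation that \cite{HBE} adopts all come from Goyal et al.\ \cite{GOY17}. In our estimates the views enter only through the equality $\KL(\nu_\rho\|\nu_\pi)=2K(\rho)$.

\section{Analysis of the Multi-view Domain Adaptation Bound}

We first isolate the sampling error, then bound it, and then deduce the theorem of \cite{HBE}. The last subsection is not needed for this deduction.

\subsection{Decomposition of the Target Risk}

For a pair of voters $w$, define
\begin{equation}\label{eq:F}
F(w)=\big(e_Q(w)-e_\Sm(w)\big)+\tfrac12\big(d_P(w)-d_\Tm(w)\big).
\end{equation}
Applying \eqref{eq:lac} to $D=P$ and to $D=\Sm$ gives the identity
\begin{equation}\label{eq:id}
\Risk_P(G_\rho)=\Risk_\Sm(G_\rho)+\tfrac12\big(d_\Tm(\rho)-d_\Sm(\rho)\big)
+\big(e_P(\rho)-e_Q(\rho)\big)+\E_{\nu_\rho}F .
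\end{equation}
The true source disagreement $d_Q$ does not occur, and each example contributes exactly one indicator to $F(w)$. It remains to bound the last term from above.

\subsection{General PAC-Bayesian Theorem for the Target Risk}

\begin{theorem}\label{thm:general}
Let $m,n\ge1$, $t>0$ and $\delta\in(0,1]$, and put $s=\frac1m+\frac1{4n}$. With probability at least $1-\delta$, simultaneously for all learning rules,
\begin{equation}\label{eq:general}
\begin{split}
\Av\,\Risk_P(G_\rho)\le{}&\Av\Big[\Risk_\Sm(G_\rho)+\tfrac12\big(d_\Tm(\rho)-d_\Sm(\rho)\big)+e_P(\rho)-e_Q(\rho)\Big]\\
&+\frac{2\,\Av K(\rho)+\ln\frac1\delta}{t}+\frac{ts}8 .
\end{split}
\end{equation}
For $\Av=\E_{\Sm,\Tm}$, the inequality holds deterministically, without the term $\ln\frac1\delta$.
\end{theorem}

\begin{proof}
Hoeffding's lemma bounds the exponential moment of $F$ under $\nu_\pi$, and one change of measure then bounds $\E_{\nu_\rho}F$. Section~\ref{sec:proof} gives the full argument. \qed
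\end{proof}

\subsection{The PAC-Bayesian DA-Bound}

The case $n=m$, $\Av=\E_\Sm$ of the next statement is \cite[Theorem~9]{HBE}.

\begin{theorem}\label{thm:main}
Let $n\ge m/4$, $c,\alpha>0$ and $\delta\in(0,1]$. With probability at least $1-\delta$, simultaneously for all learning rules,
\begin{equation}\label{eq:main}
\begin{split}
\Av\,\Risk_P(G_\rho)\le{}&c'\,\Av\,\Risk_\Sm(G_\rho)+\frac{\alpha'}2\,\Av\,\dis_\rho(\Sm,\Tm)+\Av\lambda_\rho\\
&+\Big(\frac{c'}c+\frac{\alpha'}\alpha\Big)\frac{\Av K(\rho)+\ln\frac1\delta}{m}+\frac{\alpha'-1}2 .
\end{split}
\end{equation}
\end{theorem}

\begin{proof}
Take $t=2\alpha m$ in \eqref{eq:general}, and bound the two differences by their absolute values. Since $s\le2/m$, we obtain
\[
\Av\,\Risk_P(G_\rho)\le\Av\Big[\Risk_\Sm(G_\rho)+\tfrac12\dis_\rho(\Sm,\Tm)+\lambda_\rho\Big]
+\frac{\Av K(\rho)+\frac12\ln\frac1\delta}{\alpha m}+\frac\alpha2 .
\]
Each term is at most its counterpart in \eqref{eq:main}, because $c'\ge1$ and $\alpha'=\alpha+\alpha/\tanh\alpha\ge\alpha+1$. \qed
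\end{proof}

With $V=1$ and $\Av$ the identity, this also proves Theorem~\ref{thm:ger}, with $\ln\frac1\delta$ in place of $\ln\frac3\delta$.

\begin{remark}
The display of \cite[Theorem~9]{HBE} leaves the view index free in the divergence, and the sample dependence implicit in $\lambda_\rho$. We have written out both averages; the one over $v\sim\rho$ appears in Corollary~2 and Section~4 of that paper. Also, we draw the views of $h$ and $h'$ independently, as in \cite{GOY17}, while some formulas of \cite{HBE} place both voters in one view. Our proofs cover that convention too. Each voter keeps its law, so \eqref{eq:lac} holds, and the divergence between the pair laws becomes $\KL(\rho\|\pi)+2\E_{v\sim\rho}\KL(\mathcal Q_v\|\mathcal P_v)\le2K(\rho)$, which suffices for Lemma~\ref{lem:change}.
\end{remark}

\subsection{The General Domain Disagreement Theorem}

Let $n=m$. For a source point $x$ and an independent target point $x'$, consider the loss
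\begin{equation}\label{eq:abs}
\big|\,\I[h(x')\ne h'(x')]-\I[h(x)\ne h'(x)]\,\big|,
\end{equation}
with true mean $r(w)$ and empirical mean $\hat r(w)$. Theorem~8 of \cite{HBE} asserts that, for $\Av=\E_\Sm$ and every convex $\Delta:[0,1]^2\to\mathbb R$, with probability at least $1-\delta$,
\begin{equation}\label{eq:eight}
\Delta\big(\Av\,\dis_\rho(\Sm,\Tm),\Av\,\dis_\rho(Q,P)\big)
\le\frac1m\Big[2\,\Av K(\rho)+\ln\Av\,\E_{\nu_\pi}e^{m\Delta(\hat r,r)}\Big].
\end{equation}
Its proof identifies the mean of the difference in \eqref{eq:abs} with the mean of its absolute value. This affects the statement as well.

\begin{proposition}\label{prop:eight}
\textup{(i)} For every $m$ and $V$, there is an instance in which \eqref{eq:eight} fails for all samples.

\textup{(ii)} Delete the absolute value in \eqref{eq:abs}, so that $r=d_P-d_Q$ and $\hat r=d_\Tm-d_\Sm$. Let $\Delta:[-1,1]^2\to\mathbb R$ be continuous and convex, with $\Delta(|a|,|b|)\le\Delta(a,b)$; an example is $(a-b)^2$. Then \eqref{eq:eight} holds for all samples, all learning rules and each choice of $\Av$.
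\end{proposition}

\begin{proof}
Part (i) needs only two voters per view. Part (ii) uses the signed difference, as in \cite{GER15}. See Section~\ref{sec:eight}. \qed
\end{proof}

\section{Discussions and Conclusion}

Compared with \cite{HBE} and \cite{GER20}, our proof needs no inequality of Catoni's type, no comparison of bounded variables with binomial ones, no separate theorem for the source risk, no two-sided estimate and no union bound.

The reason can be read in \eqref{eq:main}. Take $n=m$ and $\Av=\E_{\Sm,\Tm}$, and write $k=\Av K(\rho)$. Catoni's inequality is useful because it can give a remainder of order $k/m$. But for all $c$ and $\alpha$, the second line of \eqref{eq:main} is at least
\[
\frac{k}{\alpha m}+\frac\alpha2\ge\sqrt{\frac{2k}{m}} .
\]
On the other hand, optimizing $t$ in the deterministic form of Theorem~\ref{thm:general} gives the remainder $\sqrt{ks}=\sqrt{5k/(4m)}$. Thus the terms that were meant to pay for the disagreement already pay for the whole sampling error, and the parameter $c$ can be removed. As in the earlier bounds, the term $e_P(\rho)-e_Q(\rho)$ depends on the target labels, and controlling it requires an assumption that relates the two domains.

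\section{Mathematical Tools}

Both lemmas are classical. We prove them so that the argument rests only on the inequalities of Jensen and Markov.

\begin{lemma}[Hoeffding's lemma for an indicator]\label{lem:hoeffding}
If $B\in\{0,1\}$ has mean $p$, then $\E e^{\theta(B-p)}\le e^{\theta^2/8}$ for every real $\theta$.
\end{lemma}

\begin{proof}
The function $\psi(\theta)=\ln(1-p+pe^\theta)-p\theta$ satisfies $\psi(0)=\psi'(0)=0$ and $\psi''=q(1-q)\le\frac14$, where $q=pe^\theta/(1-p+pe^\theta)$. \qed
\end{proof}

\begin{lemma}[Change of measure]\label{lem:change}
For every bounded function $\phi$ of $w$ and the samples, and every learning rule,
\[
\Av\,\E_{\nu_\rho}\phi\le2\,\Av K(\rho)+\ln\Av\,\E_{\nu_\pi}e^{\phi}.
\]
\end{lemma}

\begin{proof}
Fix the samples; we may assume $K(\rho)<\infty$. The density $g=d\nu_\rho/d\nu_\pi$ has one factor $\frac{\rho(v)}{\pi(v)}\frac{d\mathcal Q_v}{d\mathcal P_v}(h)$ for each of the two voters, so $\E_{\nu_\rho}\ln g=2K(\rho)$. By Jensen's inequality,
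\[
\E_{\nu_\rho}\phi-\E_{\nu_\rho}\ln g\le\ln\E_{\nu_\rho}\frac{e^\phi}{g}\le\ln\E_{\nu_\pi}e^\phi .
\]
Apply $\Av$ and use the concavity of the logarithm once more. \qed
\end{proof}

\section{Detailed Proof of Theorem~\ref{thm:general}}\label{sec:proof}

Fix $w$. By \eqref{eq:F}, $F(w)$ is a sum of independent centered indicators, $m$ of them with weight $-1/m$ and $n$ with weight $-1/(2n)$. The squares of these weights add up to $s$, so Lemma~\ref{lem:hoeffding} gives
\[
\E_{\Sm,\Tm}\,e^{tF(w)}\le e^{t^2s/8}.
\]
By Fubini's theorem, the variable $Z=\Av\,\E_{\nu_\pi}e^{tF}$ has mean at most $e^{t^2s/8}$. By Markov's inequality, $Z\le e^{t^2s/8}/\delta$ with probability at least $1-\delta$. This event does not involve the learning rule. On it, Lemma~\ref{lem:change} with $\phi=tF$ gives
\[
t\,\Av\,\E_{\nu_\rho}F\le2\,\Av K(\rho)+\ln\frac1\delta+\frac{t^2s}8 .
\]
Apply $\Av$ to \eqref{eq:id} and insert this estimate to obtain \eqref{eq:general}. If $\Av=\E_{\Sm,\Tm}$, then $Z$ is a constant at most $e^{t^2s/8}$, and the term $\ln\frac1\delta$ is not needed. \qed

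\section{Detailed Proof of Proposition~\ref{prop:eight}}\label{sec:eight}

(i) Let $P=Q$, and let all views be equal to one uniform sign $\xi$. Give each view the two voters $\xi\mapsto1$ and $\xi\mapsto\xi$, with the uniform prior. Let the learning rule return the priors and the hyper-prior, so that $K(\rho)=0$, and take $\Delta(a,b)=-b$. The left side of \eqref{eq:eight} is $0$.

With probability $\frac12$ under $\nu_\pi$, the two voters are the same function of $\xi$, and $r(w)=0$. Otherwise they disagree exactly when $\xi=-1$, and $r(w)=\frac12$. Whatever the samples, the right side of \eqref{eq:eight} is therefore
\[
\frac1m\ln\frac{1+e^{-m/2}}2<0 .
\]

(ii) Put $a=\E_{\nu_\rho}\hat r$ and $b=\E_{\nu_\rho}r$, so that $|a|=\dis_\rho(\Sm,\Tm)$ and $|b|=\dis_\rho(Q,P)$. Jensen's inequality, the hypothesis on $\Delta$, and Jensen's inequality again give
\[
\Delta(\Av|a|,\Av|b|)\le\Av\Delta(|a|,|b|)\le\Av\Delta(a,b)\le\Av\,\E_{\nu_\rho}\Delta(\hat r,r).
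\]
Lemma~\ref{lem:change} with $\phi=m\Delta(\hat r,r)$ now yields \eqref{eq:eight}. \qed

\end{document}
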